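\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\eps}{\varepsilon}

\title{One outlying eigenvalue can stall momentum-accelerated Krylov subspace eigensolvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

In this paper, we prove lower bounds for the depth-1 and Nesterov-like inverse-free Krylov subspace methods of Baker and Pollock. We treat the unpreconditioned single vector methods for the standard symmetric eigenvalue problem with Krylov parameter $m=1$, where the base method is LOPCG. Suppose that one eigenvalue $\Lambda$ is large, and that the others lie in $[0,1]$ and are not concentrated near three points. From a random initial vector in $\mathbb{R}^n$, with probability at least $0.99$, the residual stays above a positive constant for $\Omega(\min\{n,\Lambda^2/n\})$ iterations. This holds for safeguarded-adaptive momentum with any safeguard in $(0,1]$ and for every sufficiently small fixed positive momentum. On the same matrices, we show that LOPCG meets any fixed residual tolerance in a number of iterations independent of $n$ and $\Lambda$. For every fixed momentum in $(0,1]$, we also construct $4\times4$ matrices and initial vectors for which the methods need $\Omega(\kappa)$ iterations, where $\kappa$ is the ratio of the spectral spread to the gap.

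\section{Introduction}

Let $A\in\mathbb{R}^{n\times n}$ be symmetric with eigenvalues $\lambda_1\le\dots\le\lambda_n$. We consider computing $\lambda_1$ and its eigenvector using only products with $A$. The inverse-free Krylov subspace method of Golub and Ye \cite{GY} does this by repeated Rayleigh--Ritz projection onto a Krylov subspace of degree $m$. If $m=1$ and the previous iterate is added to the subspace, the result is Knyazev's LOPCG, the single vector form of LOBPCG \cite{Kn}.

In 2026, Baker and Pollock \cite{BP} proposed generating the Krylov subspace from an extrapolated vector, following the extrapolated Arnoldi method of \cite{PS}. Their momentum parameter is either fixed or adapted from the ratio of successive residual norms, as in \cite{MYD}, with an optional upper safeguard. They give a convergence analysis without a rate, and their experiments with $m=1$ and small momentum show fewer iterations than LOBPCG. It is natural to ask whether this can be strengthened to a guarantee. One might hope that the accelerated methods are never much slower than LOPCG. Failing that, one might hope for $O(\sqrt\kappa)$ iterations at fixed accuracy, where $\kappa=(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)$.

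We show that neither guarantee holds for the depth-1 and Nesterov-like methods with $m=1$. Our matrices have one large eigenvalue $\Lambda$, and the remaining eigenvalues, which we call the bulk, lie in $[0,1]$. LOPCG meets any fixed residual tolerance on such matrices in a bounded number of iterations (Theorem \ref{thm:lopcg}). With safeguarded momentum, or with sufficiently small fixed momentum, a random initial vector typically leads to a stall of length $\Omega(\min\{n,\Lambda^2/n\})$, provided the bulk is not concentrated near three points (Theorem \ref{thm:general} and Corollary \ref{cor:random}). Neither the bulk nor the initial vector has to be tuned. For instance, a standard formulation of the Fiedler vector problem takes $\Omega(n)$ iterations on every large connected regular graph of a given degree. For each fixed momentum in $(0,1]$, Theorem \ref{thm:fixed} gives $4\times4$ examples that need $\Omega(\kappa)$ iterations, which is the worst-case order of steepest descent.

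We know of no published lower bound for the methods of \cite{BP}. The closest negative results concern smooth convex minimization. Goujaud, Taylor and Dieuleveut \cite{GTD} rule out acceleration of the heavy-ball method with constant parameters. Kuruzov, Dorofeev and Gasnikov \cite{KDG} prove $\Omega(\kappa)$ bounds for exact subspace methods with short memory. Both construct adversarial nonquadratic objectives, so their results do not apply to the Rayleigh quotient. For linear systems, conjugate gradients is known to be insensitive to a few large eigenvalues \cite{AL}, but it generally loses finite termination when its first direction is changed \cite{CW,Po76}. The stall found here also resembles the long runs of short steps that Powell described for the Fletcher--Reeves method \cite{Po77}. Local convergence rates for LOBPCG are given in \cite{BL,SL}. Our comparison needs a global bound that does not depend on $\Lambda$, so we prove one.

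Section 2 describes the methods and bounds the iteration count of LOPCG. In section 3 we prove a criterion under which the accelerated methods stall, and in section 4 we verify it for each choice of momentum. Section 5 gives examples. All results are for exact arithmetic.

\section{Background}

\subsection{Accelerated inverse-free Krylov subspace method}

For a unit vector $x_k$, let $\rho_k=x_k^TAx_k$ and $r_k=(A-\rho_k)x_k$. Each method below takes $x_{k+1}$ to be a unit minimizer of the Rayleigh quotient on a subspace $S_k$ containing $x_k$, starting with $S_0=\spn\{x_0,Ax_0\}$. Thus $\rho_{k+1}\le\rho_k$ and $r_{k+1}\perp S_k$. The algorithms in \cite{BP} leave the sign of the Ritz vector open. We make the natural choice $x_{k+1}^Tx_k\ge0$.

For $k\ge1$, LOPCG uses $S_k=\spn\{x_k,x_{k-1},r_k\}$. With $m=1$, the depth-1 and Nesterov-like methods of \cite[section 3.3]{BP} use
\[
S_k=\spn\{x_k,\ y_k,\ (A-\theta_k)y_k\},\qquad y_k=x_k+\beta_k(x_k-x_{k-1}).
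\]
They differ only in the shift $\theta_k$, which does not affect this span. We therefore call both \emph{the accelerated method}. Given $\beta\in(0,1]$, we consider the two rules
\[
\beta_k=\beta\quad\text{(fixed)},\qquad
\beta_k=\min\left\{\frac{\|r_k\|}{\|r_{k-1}\|},\ \beta\right\}\quad\text{(safeguarded)}.
\]
A bar denotes extrapolation, so that $\bar r_k=(1+\beta_k)r_k-\beta_kr_{k-1}$. As long as $r_k\neq0$, we have $S_k=\spn\{x_k,x_{k-1},\bar r_k\}$.

If $x_k\ne x_{k-1}$, let $q_k$ be a unit vector in $\spn\{x_k,x_{k-1}\}$ orthogonal to $x_k$. It is also orthogonal to $r_k$ and $r_{k+1}$, and hence
\begin{equation}\label{eq:conj}
q_k^T(A-\rho_{k+1})v=0\qquad\text{for all }v\in\spn\{x_k,x_{k+1}\}.
\end{equation}

We will use the following standard continuity property of Ritz vectors.

\begin{lemma}\label{lem:cont}
Let $K_i\to K$ and $M_i\to M$ be symmetric matrices of a fixed size, with each $M_i$ positive definite. Suppose that $K$ is positive definite on the kernel of $M$, and that $y^TKy$ has a unique minimizer up to sign subject to $y^TMy=1$. Then the corresponding minimizers for $(K_i,M_i)$ converge to it up to sign.
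\end{lemma}

\begin{proof}
For large $C$, the matrix $K+CM$ is positive definite. The minimizers are eigenvectors for the largest eigenvalue of the pencil $(M_i,K_i+CM_i)$, and in the limit this eigenvalue is positive and simple.
\end{proof}

\subsection{Matrices with one outlier}

The methods are invariant under orthogonal changes of basis, so we assume throughout that
\begin{equation}\label{eq:A}
A=\begin{pmatrix}H&0\\0&\Lambda\end{pmatrix},\qquad 0\preceq H\preceq I,\qquad \Lambda\ge2 .
\end{equation}
We assume $r_0\ne0$. Then $S_0$ contains a nonzero vector with last entry zero, so $0\le\rho_k\le1$ for $k\ge1$. Put $\eps=\Lambda^{-1/2}$ and write $[u,s]$ for the vector $(u,\eps s)$. Then
\[
[u,s]^T(A-\rho)[u',s']=u^T(H-\rho)u'+(1-\eps^2\rho)ss' .
\]
We use these scaled coordinates for $x_k$ and $q_k$, and ordinary coordinates for the residual:
\[
x_k=[u_k,s_k],\qquad q_k=[a_k,b_k],\qquad r_k=(p_k,w_k).
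\]
Thus $p_k=(H-\rho_k)u_k$ and $\eps w_k=(1-\eps^2\rho_k)s_k$.

Let $P_k=\|p_k\|$. For $k\ge1$ we have $P_k\le1$ and $\|(H-\lambda_1)u_k\|^2\le\rho_k-\lambda_1\le1$. The triangle inequality then gives
\begin{equation}\label{eq:err}
\|r_k\|\ge P_k,\qquad \rho_k-\lambda_1\ge P_k^2/4 .
\end{equation}
For our lower bounds it is therefore enough to bound $P_k$ from below. The accelerated method has $r_{k+1}\perp\bar r_k$, that is,
\begin{equation}\label{eq:orth}
w_{k+1}\bar w_k=-p_{k+1}^T\bar p_k .
\end{equation}

\subsection{LOPCG in the presence of an outlier}

The next bound decays slowly in $K$. Its purpose is that it does not involve $n$, $\Lambda$ or $x_0$. The recurrence for $J_k$ in the proof is an analogue of the formula of Hestenes and Stiefel \cite{HS} for the length of a conjugate gradient direction.

\begin{theorem}\label{thm:lopcg}
For every matrix \eqref{eq:A}, every initial vector and every $K\ge2$, LOPCG satisfies
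\[
\min_{0\le k\le K}\|r_k\|^2\le\frac{4}{\log((K+2)/3)} .
\]
\end{theorem}

\begin{proof}
Write $R_k=\|r_k\|$ and suppose $R_k\ge\tau>0$ for $k\le K$. Let $\Delta_k=\rho_{k-1}-\rho_k$, let $\phi_k$ be the angle between $x_{k-1}$ and $x_k$, and put $J_k=\tan\phi_k/\Delta_k$. The $2\times2$ problem on $S_0$ gives $\Delta_1>0$, $0<\phi_1<\pi/2$ and $J_1=1/R_0$.

Suppose that $\Delta_k>0$ and $0<\phi_k<\pi/2$, and write $x_{k-1}=\cos\phi_k\,x_k-\sin\phi_k\,q_k$. Since $r_k\perp Ax_{k-1}$, the matrix of $A-\rho_k$ in the orthonormal basis $x_k,\ r_k/R_k,\ q_k$ of $S_k$ is
\[
\begin{pmatrix}0&R_k&0\\R_k&*&R_k\cot\phi_k\\0&R_k\cot\phi_k&D\end{pmatrix},
\qquad D=\frac{\Delta_k}{\sin^2\phi_k}.
\]
Neither $0$ nor $D$ is an eigenvalue. By interlacing, the two smallest eigenvalues are $-\Delta_{k+1}<0$ and some $\mu\in(0,D)$. Moreover $\mu\le1$, because $S_k$ contains a plane of vectors with last entry zero. An eigenvalue $z$ has the eigenvector $(R_k/z,\ 1,\ R_k\cot\phi_k/(z-D))$. Taking $z=-\Delta_{k+1}$ shows that $0<\phi_{k+1}<\pi/2$. Since $\cot\phi_k/D\le J_k$, it also shows that
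\[
J_{k+1}^2=\frac1{R_k^2}+\frac{\cot^2\phi_k}{(D+\Delta_{k+1})^2}\le\frac1{R_k^2}+J_k^2 .
\]
Hence $J_k^2\le k/\tau^2$.

If $D<2$, then $\Delta_k\le2\tan^2\phi_k=2\Delta_k^2J_k^2$, so $1/\Delta_k\le2J_k^2$. If $D\ge2$, then $D-\mu\ge D/2$, and orthogonality of the first two eigenvectors gives
\[
\frac1{\Delta_{k+1}}=\mu\left(\frac1{R_k^2}+\frac{\cot^2\phi_k}{(D+\Delta_{k+1})(D-\mu)}\right)\le\frac1{R_k^2}+2J_k^2 .
\]
In both cases $\Delta_k+\Delta_{k+1}\ge\tau^2/(2k+2)$. Summing over $2\le k\le K$ and using $\rho_1\le1$, we get $2\ge\frac12\tau^2\log((K+2)/3)$.
\end{proof}

\section{Analysis of stagnation}

We now consider the accelerated method. We first describe the idea informally. While $p_k$ changes slowly, \eqref{eq:orth} is nearly the scalar recurrence $w_{k+1}\bar w_k=-P_k^2$. Without momentum, its solutions can alternate between very large and very small values indefinitely. Positive momentum damps this alternation until $|w_k|$ is comparable to $P_k$. The iterates then take short steps, almost along a level set of the Rayleigh quotient. We will show that this motion persists, because two quantities are conserved to second order in the step length.

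For $k\ge1$, define
\[
\nu_k=a_k^T(H-\rho_k)a_k,\qquad X_k=\frac{|w_k|}{P_k},\qquad Y_k=\frac{P_k}{|\bar w_k|},\qquad Z_k=|b_k|+\frac1{|b_k|},
\]
\[
e_k=\eps Z_k(1+X_k+Y_k),\qquad \eta_k=\frac{\|\bar p_k-p_k\|}{P_k}.
\]
Note that $\nu_k\le1$. The two nearly conserved quantities are
\[
\sigma_k=\left|\log\frac{|b_k|}{\sqrt{\nu_k}}\right|,\qquad
L_k=\log(\nu_kP_k^2)-\frac{2\,(p_k^Ta_k)\,\big(p_k^T(H-\rho_k)a_k\big)}{\nu_kP_k^2}.
\]
The product $\nu_kP_k^2$ is modeled on Joachimsthal's classical integral for geodesics on a quadric, and the second term of $L_k$ corrects for the discrete step. Whenever we assume a bound on one of these quantities, we also assume that it is defined.

\subsection{A single step}

\begin{lemma}\label{lem:step}
For each $\underline\nu>0$ there are constants $\underline e>0$ and $C$, depending only on $\underline\nu$, with the following property. Suppose $k\ge1$, $\nu_k\ge\underline\nu$, $\eta_k\le1$, $e_k\le\underline e$ and $r_k^T\bar r_k\ne0$. Then the smallest Ritz value on $S_k$ is simple, $x_{k+1}\ne x_k$, and, for a suitable sign of $q_{k+1}$,
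\begin{enumerate}
\item[(a)] $\|p_{k+1}-p_k\|/P_k+\|a_{k+1}-a_k\|+|\nu_{k+1}-\nu_k|\le Ce_k$;
\item[(b)] $|b_kb_{k+1}+\sqrt{\nu_k\nu_{k+1}}|\le Ce_k^2$ and $|\sigma_{k+1}-\sigma_k|\le Ce_k^2$;
\item[(c)] $|L_{k+1}-L_k|\le Ce_k(e_k+\eta_k)$, and $|L_i-\log(\nu_iP_i^2)|\le Ce_k$ for $i=k,k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the index $k$ and mark the index $k+1$ by $+$. Put $G=H-\rho$, $\hat p=p/P$ and $E=e(e+\eta)$, so that $E=O(e)$. The numbers $\eps$, $\eps X$, $\eps Y$ and $|s|/P$ are all $O(e/Z)$. Since $r$ is orthogonal to $x$ and $q$,
\begin{equation}\label{eq:small}
\hat p^Tu=-\eps ws/P=O(e^2),\qquad \hat p^Ta=-\eps wb/P=O(e).
\end{equation}

\emph{A basis.} Let $\tau=\eps P/\bar w=O(e/Z)$. Then $\eps\bar r/\bar w=[\tau\hat p+O(E/Z),1]$. By \eqref{eq:small}, the inner product of this vector with $x$ is $O(E/Z)$. Removing its component along $x$ and rescaling, we obtain a basis of $V=S_k\cap x^\perp$ of the form
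\[
z=[\tau\hat p+O(E/Z),\ 1],\qquad \ell=q-bz=[a-b\tau\hat p+O(E),\ 0].
\]
In the basis $\ell,z$, the quadratic form of $A-\rho$ has matrix $\operatorname{diag}(\nu,1)+O(e)$. This is uniformly positive definite when $e$ is small. Also $r^Tz=O(eP/Z)$ and $r^T\ell=-b\,r^Tz=O(eP)$.

\emph{The step.} The Rayleigh quotient exceeds $\rho$ on $V$. Hence the smallest Ritz value is simple, and $x^+$ is a multiple of $x+d$ with $d\in V$. The Ritz equations give
\[
d^T(A-\rho)d\le d^T(A-\rho^+)d=-r^Td=\rho-\rho^+ .
\]
It follows that $d$ has coordinates $O(eP)$ in the basis $\ell,z$, and that $\rho-\rho^+=O(e^2P^2)$. Also $d\ne0$, because $r^T\bar r\ne0$.

Write $d=tv$ with $\|v\|=1$, so that $t=O(eP)$. Using $1/Z\le|b|$, we find
\[
q^T(A-\rho^+)\ell=\nu+O(e),\qquad q^T(A-\rho^+)z=b\,(1+O(e)).
\]
By \eqref{eq:conj}, $v$ is therefore a multiple of $\ell+\gamma z$ with $\gamma=O(Z)$. This vector equals $[a+\varphi\hat p+O(E),\gamma]$ with $\varphi=(\gamma-b)\tau=O(e)$, and its norm is $1+O(E)$ by \eqref{eq:small}. We choose $v$ to be its positive multiple. Now
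\[
x^+=\frac{x+tv}{\sqrt{1+t^2}},\qquad q^+=\frac{v-tx}{\sqrt{1+t^2}},
\]
and so
\begin{equation}\label{eq:expand}
p^+=p+tGa+O(e^2P),\qquad a^+=a+\varphi\hat p-tu+O(E).
\end{equation}
This proves (a).

\emph{The first conserved quantity.} Applying \eqref{eq:conj} to $q^+$ and using (a), we get
\[
-(1-\eps^2\rho^+)\,bb^+=a^T(H-\rho^+)a^+=\tfrac12(\nu+\nu^+)+O(e^2)=\sqrt{\nu\nu^+}+O(e^2).
\]
Thus $\log(|b^+|/\sqrt{\nu^+})=-\log(|b|/\sqrt\nu)+O(e^2)$, and (b) follows.

\emph{The second conserved quantity.} Put $g=\hat p^TGa$ and $\iota=\hat p^Ta$, so that $L=\log(\nu P^2)-2g\iota/\nu$. From \eqref{eq:small}, \eqref{eq:expand} and $Gu=p$, we obtain
\[
\nu^+=\nu+2\varphi g+O(E),\qquad
\frac{(P^+)^2}{P^2}=1+\frac{2tg}{P}+O(e^2),\qquad
\iota^+=\iota+\varphi+\frac{t\nu}{P}+O(E).
\]
Therefore
\[
\log\frac{\nu^+(P^+)^2}{\nu P^2}=\frac{2g}{\nu}\,(\iota^+-\iota)+O(E).
\]
Both $\iota$ and $\iota^+$ are $O(e)$, and $g^+/\nu^+=g/\nu+O(e)$. This proves (c).
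\end{proof}

\subsection{The outlying component of the residual}

The next lemma is the damping effect of positive momentum.

\begin{lemma}\label{lem:damp}
Use either rule with $\beta\in(0,1]$, and let $2\le j\le k$. Suppose $P_j>0$, $w_j\bar w_j>0$, and $\|p_i-p_{i-1}\|\le P_i/100$ for $j\le i\le k$. Then $r_k^T\bar r_k>0$ and, with an absolute constant $C$,
\[
X_k+Y_k\le C\left(0.9^{\,k-j}(X_{j-1}+X_j+Y_j)+1/\beta\right).
\]
\end{lemma}

\begin{proof}
Let $j\le i<k$. The hypothesis gives $0.98\le p_{i+1}^T\bar p_i/(P_iP_{i+1})\le1.01$. By \eqref{eq:orth},
\begin{equation}\label{eq:XY}
w_{i+1}\bar w_i<0,\qquad 0.98\,Y_i\le X_{i+1}\le1.01\,Y_i .
\end{equation}
If $w_i\bar w_i>0$, then $w_i$ and $w_{i+1}$ have opposite signs. Hence, by induction,
\[
w_{i+1}\bar w_{i+1}>0,\qquad |\bar w_{i+1}|=(1+\beta_{i+1})|w_{i+1}|+\beta_{i+1}|w_i| .
\]
In particular, $r_k^T\bar r_k=p_k^T\bar p_k+w_k\bar w_k>0$. We claim that
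\begin{equation}\label{eq:claim}
Y_{i+1}\le0.6\,X_{i-1}+4/\beta .
\end{equation}

Suppose first that $X_i\ge1$. If $\beta_{i+1}=\beta$, then $|\bar w_{i+1}|\ge\beta P_i$. Otherwise $\beta_{i+1}=\|r_{i+1}\|/\|r_i\|\ge P_{i+1}/(\sqrt2\,|w_i|)$, so $|\bar w_{i+1}|\ge P_{i+1}/\sqrt2$. In both cases $Y_{i+1}\le2/\beta$.

Suppose next that $X_i<1$. By \eqref{eq:XY},
\[
Y_{i+1}\le\frac1{(1+\beta_{i+1})X_{i+1}}\le\frac{2+\beta_i|w_{i-1}|/P_i}{0.98\,(1+\beta_{i+1})}.
\]
For the fixed rule, $\beta/(1+\beta)\le1/2$ gives \eqref{eq:claim}. For the safeguarded rule, $\beta_i|w_{i-1}|\le\|r_i\|\le\sqrt2P_i$ gives $Y_{i+1}\le4$. This proves the claim.

Inequality \eqref{eq:claim} bounds $Y_{j+1}$ and $Y_{j+2}$. Together with \eqref{eq:XY}, it gives $Y_{i+1}\le0.61\,Y_{i-2}+4/\beta$ for $i\ge j+2$. Since $0.61<0.9^3$, the lemma follows.
\end{proof}

\subsection{A criterion for stagnation}

We combine the two lemmas into a criterion that needs to be checked at one step only. It will matter that $\delta$ below depends on neither $\beta$ nor $P_*$.

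\begin{theorem}\label{thm:trap}
For each $\nu_*\in(0,1]$ there is $\delta>0$ such that, for all $\beta,P_*\in(0,1]$, there is $c>0$ with the following property. Use either rule, let $j\ge2$, and put $\omega=\eps Z_j$. Suppose that $\omega\le c$ and
\begin{equation}\label{eq:entry}
\begin{gathered}
\nu_j\ge\nu_*,\qquad P_j\ge P_*,\qquad w_j\bar w_j>0,\\
\|p_j-p_{j-1}\|\le P_j/100,\qquad \omega(X_{j-1}+X_j+Y_j)\le\delta .
\end{gathered}
\end{equation}
Then $P_k\ge c$ for $j\le k\le j+c/\omega^2$.
\end{theorem}

\begin{proof}
We use the induction hypothesis
\begin{equation}\label{eq:ind}
\nu_i\ge\underline\nu,\qquad \sigma_i\le\sigma_j+1,\qquad \|p_i-p_{i-1}\|\le P_i/100\qquad(j\le i\le k).
\end{equation}
Since $\sqrt{\nu_i}\exp\sigma_i\le Z_i\le2\exp\sigma_i/\sqrt{\nu_i}$, it implies $Z_i\le6Z_j/\underline\nu$. It also implies $\eta_i\le1/100$. By Lemma \ref{lem:damp}, we then have $r_i^T\bar r_i>0$ and
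\begin{equation}\label{eq:ei}
e_i\le C(\underline\nu)\left(0.9^{\,i-j}\delta+\omega/\beta\right)\qquad(j\le i\le k).
\end{equation}
We run the induction in two stages, divided at $j'=j+\lceil\omega^{-1/2}\rceil$.

For $j\le k<j'$, take $\underline\nu=\nu_*/2$. By \eqref{eq:ei},
\[
\sum_{i=j}^ke_i\le C(\nu_*)\left(\delta+\sqrt\omega/\beta\right).
\]
Choose $\delta$ small in terms of $\nu_*$ alone, and require $\sqrt\omega\le\beta\delta$. Then Lemma \ref{lem:step} applies at steps $j,\dots,k$. Its estimates (a) and (b) give $\|p_{k+1}-p_k\|\le P_{k+1}/100$ and, after summation,
\[
\nu_{k+1}\ge\nu_*/2,\qquad P_{k+1}\ge P_*/2,\qquad \sigma_{k+1}\le\sigma_j+\tfrac12 .
\]
This carries the induction up to $j'$.

For $k\ge j'$, take $\underline\nu=\nu_*P_*^2/16$. Constants may now depend on $\nu_*$, $P_*$ and $\beta$. If $\omega$ is small, then $0.9^{\,j'-j-1}\le\omega$, so \eqref{eq:ei} gives $e_i\le C\omega$ for $j'-1\le i\le k$. Lemma \ref{lem:step} applies at these steps. Its part (a) gives $\eta_i\le C\omega$ for $j'\le i\le k$, and $\|p_{k+1}-p_k\|\le P_{k+1}/100$. Summing (b) and (c), we get
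\[
|\sigma_{k+1}-\sigma_{j'}|+\left|\log\frac{\nu_{k+1}P_{k+1}^2}{\nu_{j'}P_{j'}^2}\right|\le C\omega+C(k+1-j')\,\omega^2 .
\]
For small $c$, the right side is at most $1/2$ whenever $\omega\le c$ and $k\le j+c/\omega^2$. Then $\sigma_{k+1}\le\sigma_j+1$ and $\nu_{k+1}P_{k+1}^2\ge\underline\nu$. Both $\nu_{k+1}$ and $P_{k+1}^2$ are at most $1$, so both are at least $\underline\nu$. This continues the induction and gives the lower bound on $P_k$.
\end{proof}

\section{Lower bounds for the accelerated method}

It remains to show that the method, started in its usual way, reaches a state satisfying \eqref{eq:entry}.

\subsection{Safeguarded and small fixed momentum}

Write the initial vector as $x_0=(\sqrt{1-h^2}\,v_0,\ h)$ with $\|v_0\|=1$ and $0<|h|<1$. Our only assumption on the bulk is that
\begin{equation}\label{eq:cubic}
\|\pi(H)v_0\|\ge\alpha\qquad\text{for every monic cubic polynomial }\pi .
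\end{equation}
This says that the spectral measure of $v_0$ is not concentrated near three points.

\begin{theorem}\label{thm:general}
For each $\alpha>0$ there is $\beta_*\in(0,1]$ such that the following holds. Use the safeguarded rule with any $\beta\in(0,1]$, or the fixed rule with $\beta\in(0,\beta_*]$. There are $c,N_0>0$, depending only on $\alpha$ and $\beta$, such that if \eqref{eq:A} and \eqref{eq:cubic} hold and
\[
N:=\min\{h^{-2},\ \Lambda^2h^2\}\ge N_0,
\]
then the accelerated method has $\|r_k\|\ge c$ and $\rho_k-\lambda_1\ge c$ for all $k\le cN$.
\end{theorem}

We always have $N\le\Lambda$, with equality when $h^2=1/\Lambda$. The proof shows that \eqref{eq:entry} already holds at $j=5$.

\begin{proof}
Throughout, $o(1)$ refers to $N\to\infty$ with $\alpha$ and $\beta$ fixed, uniformly in all other data. The constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha$, once $N$ is large. In $[u,s]+o(1)$, both $u$ and $s$ are perturbed by $o(1)$. Since $s_0=h/\eps$, the numbers $\eps$, $\eps|s_0|$ and $\eps/|s_0|$ are at most $N^{-1/2}$. Put
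\[
\chi=\frac{\beta}{|s_0|},\qquad Z=\chi+\frac1\chi,\qquad \omega=\eps Z\le\frac{2}{\beta\sqrt N}.
\]
Let $v_0,v_1,v_2,v_3$ be the Lanczos vectors of $(H,v_0)$, and let $\tau_i=v_i^THv_{i-1}\in(0,1]$. Condition \eqref{eq:cubic} says that $\tau_1\tau_2\tau_3\ge\alpha$, so each $\tau_i\asymp1$.

Applying Lemma \ref{lem:cont} along subsequences gives the following rule. Suppose $S_k$ has a basis consisting of $[0,1]+o(1)$ and of vectors $[f_i,0]+o(1)$ with orthonormal $f_i$. Suppose the smallest Ritz value of $H$ on the span of the $f_i$ is uniformly separated from any other, and has Ritz vector $f$. Then $x_{k+1}=\pm[f,0]+o(1)$.

\emph{The iterates $x_1$ and $x_2$.} The space $S_0$ has the basis
\[
(I-\eps^2A)x_0=[v_0,0]+o(1),\qquad \eps^2Ax_0/s_0=[0,1]+o(1).
\]
Hence $x_1=[v_0,0]+o(1)$ and $p_1=\tau_1v_1+o(1)$. Next,
\[
S_1=S_0+\spn\{r_1\}=\spn\{x_0,Ax_0,A^2x_0\},
\]
and this space contains $A(I-\eps^2A)x_0=[Hv_0,0]+o(1)$. Let $f,f'$ be the Ritz vectors of $H$ on $\spn\{v_0,v_1\}$, in increasing order of their Ritz values. These values differ by at least $2\tau_1$. Both coordinates of $f$ and of $f'$ have modulus at least $\tau_1$. With suitable signs of $f$ and $f'$,
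\[
x_2=[f,0]+o(1),\qquad q_2=[f',0]+o(1),\qquad p_2=\pm P_2v_2+o(1),\qquad P_2\asymp1 .
\]
The relations $r_1\perp Ax_0$ and $r_2\perp A^2x_0$ give
\[
|w_1|\asymp\eps/|s_0|,\qquad w_2=O(\eps^3/|s_0|).
\]
Thus $s_1$, $s_2$ and $b_2$ are $O(\eps^2/|s_0|)$, which is $o(1/Z)$. Under both rules $\beta_2\asymp\beta$, so $|\bar w_2|\asymp\eps\chi$.

\emph{The iterate $x_3$.} Orthonormalizing $\bar r_2=[\bar p_2,\bar w_2/\eps]$ against $x_2$ and $q_2$ gives a unit vector $z=[\pm v_2+o(1),b']$ with $|b'|\asymp\chi$. Since $|r_2^Tz|\asymp1$, we have $x_3\ne x_2$. Let $v=\alpha_1z+\alpha_2q_2$ be a unit vector in $\spn\{x_2,x_3\}$ orthogonal to $x_2$. By \eqref{eq:conj},
\[
\alpha_1\,q_2^TAz+\alpha_2\,(q_2^TAq_2-\rho_3)=0 .
\]
Here $|q_2^TAz|=\tau_2|v_1^Tf'|+o(1)\asymp1$ and $q_2^TAq_2-\rho_3\asymp1$, so $|\alpha_1|\asymp|\alpha_2|\asymp1$. Consequently $v=[a,b]$ with $|b|\asymp\chi$. We choose the sign of $v$ so that $g=-r_2^Tv$ is positive, and then $g\asymp1$.

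In the basis $x_2,v$, the vector $x_3$ is the lowest eigenvector of
\begin{equation}\label{eq:two}
\begin{pmatrix}\rho_2&-g\\-g&a^THa+b^2\end{pmatrix}.
\end{equation}
Therefore
\[
x_3=\frac{x_2+tv}{\sqrt{1+t^2}},\qquad q_3=\frac{v-tx_2}{\sqrt{1+t^2}},\qquad 0<t\asymp\frac1{1+\chi^2}.
\]
It follows that $|b_3|\asymp\chi$, $|s_3|\asymp1/Z$, and $|w_3|\asymp|\bar w_3|\asymp1/\omega$.

\emph{The iterate $x_4$.} We have $\eps\bar r_3/\bar w_3=[\gamma,1]$ with $\|\gamma\|=O(\eps\omega)=o(1/Z)$. So $S_3$ has the basis
\[
[u_2-s_2\gamma,0],\qquad[a-b\gamma,0],\qquad[\gamma,1].
\]
Up to $o(1)$, the vectors $u_2$ and $a$ are orthonormal, and the matrix of $H$ on $U=\spn\{u_2,a\}$ is \eqref{eq:two} with $b^2$ deleted. The eigenvalues of that matrix differ by at least $2g$. Hence
\[
x_4=\pm\frac{[u_2+t'a,\ 0]}{\sqrt{1+t'^2}}+o(1),\qquad 0<t'\asymp1 .
\]
Since $t$ and $t'$ are both positive, $|u_3^Tu_4|\asymp1$.

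The vector $u_4$ lies within $o(1)$ of $\spn\{v_0,v_1,v_2\}$. The matrix of $H-\rho_4$ with columns indexed by $v_0,v_1,v_2$ and rows by $v_1,v_2,v_3$ is triangular, with diagonal $\tau_1,\tau_2,\tau_3$. Thus
\begin{equation}\label{eq:P4}
P_4\asymp1 .
\end{equation}
By \eqref{eq:orth}, $w_4=O(\omega)$. In particular $x_4\ne x_3$, and \eqref{eq:conj} gives
\begin{equation}\label{eq:b34}
(1-\eps^2\rho_4)\,b_3b_4=-a_3^T(H-\rho_4)a_4 .
\end{equation}
So $b_4=O(1/\chi)$, and both $\eps b_4$ and $b_4\gamma$ are $o(1)$. We also have $[a_4-b_4\gamma,0]\in S_3$. Up to $o(1)$, the vector $a_4$ is therefore a unit vector of $U$ orthogonal to $u_4$, that is, the second Ritz vector of $H$ on $U$. It follows that $\nu_4\asymp1$. The right side of \eqref{eq:b34} has modulus
\[
\nu_4|a_3^Ta_4|+o(1)=\nu_4|u_3^Tu_4|+o(1)\asymp1 .
\]
Hence $|b_4|\asymp1/\chi$ and $Z_4\asymp Z$.

\emph{The iterate $x_5$.} The safeguarded rule gives $\beta_4=\|r_4\|/\|r_3\|\asymp\omega$. The fixed rule gives $\beta_4=\beta\le\beta_*$. In either case $\omega=O(\beta_4)$, and we can make $\beta_4$ smaller than any given constant depending on $\alpha$ by taking $\beta_*$ small and $N$ large. We have
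\[
|\bar w_4|\asymp\beta_4/\omega,\qquad e_4=O(\omega),\qquad \eta_4=O(\beta_4),\qquad r_4^T\bar r_4=P_4^2+O(\beta_4)>0 .
\]
Lemma \ref{lem:step} gives $p_5=p_4+o(1)$, $\nu_5\asymp1$ and $Z_5\asymp Z$. By \eqref{eq:orth}, $|w_5|\asymp\omega/\beta_4$. Since $\beta_4$ is small, $|w_5|\ge|w_4|$, and so $w_5\bar w_5\ge w_5^2>0$. Finally,
\[
\eps Z_5\,(X_4+X_5+Y_5)=O\!\left(\omega^2+\omega^2/\beta_4+\beta_4\right)=O(\beta_4).
\]
Thus \eqref{eq:entry} holds at $j=5$, with $\nu_*$, $P_*$ and $\delta$ depending only on $\alpha$.

Theorem \ref{thm:trap} and \eqref{eq:err} give the conclusion for $5\le k\le cN$. For $k\le4$, it follows because $\rho_k\ge\rho_5$, the numbers $|w_0|$ and $|w_3|$ are large, and $P_1,P_2,P_4\asymp1$.
\end{proof}

\begin{corollary}\label{cor:random}
Let $\alpha$, $\beta$ and the rule be as in Theorem \ref{thm:general}. Suppose that $A$ has the form \eqref{eq:A} and that $\operatorname{tr}\pi(H)^2\ge2\alpha^2(n-1)$ for every monic cubic $\pi$. Let $x_0$ be uniformly distributed on the unit sphere. There are $c,N_1>0$, depending only on $\alpha$ and $\beta$, such that if $\min\{n,\Lambda^2/n\}\ge N_1$, then with probability at least $0.99$,
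\[
\|r_k\|\ge c\quad\text{and}\quad\rho_k-\lambda_1\ge c\qquad\text{for all }k\le c\min\{n,\Lambda^2/n\}.
\]
\end{corollary}

\begin{proof}
Moving each zero of $\pi$ to the nearest point of $[0,1]$ does not increase $|\pi|$ on $[0,1]$. So it suffices to check \eqref{eq:cubic} for cubics with zeros in $[0,1]$, and these have bounded coefficients. For $i\le6$, the moment $v_0^TH^iv_0$ has mean $\operatorname{tr}H^i/(n-1)$ and variance $O(1/n)$. By Chebyshev's inequality, \eqref{eq:cubic} holds with probability tending to one, uniformly in $H$.

Also, $\sqrt n\,h$ converges in distribution to a standard normal variable. Hence for some absolute $M$ and all large $n$, we have $1/M\le nh^2\le M$ with probability at least $0.995$. On this event $N\ge\min\{n,\Lambda^2/n\}/M$.
\end{proof}

\subsection{Arbitrary fixed momentum}

For larger fixed $\beta$, five steps need not suffice to reach \eqref{eq:entry}. We therefore choose a matrix on which any fixed number of steps can be followed explicitly.

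\begin{theorem}\label{thm:fixed}
For every $\beta\in(0,1]$ there are $\mu\in(0,\frac12)$ and $c>0$ such that the following holds for all sufficiently large $\Lambda$. Let
\[
A=\begin{pmatrix}\mu&\mu&0&0\\ \mu&\mu&0&0\\0&0&1&0\\0&0&0&\Lambda\end{pmatrix},
\]
and let $x_0$ be the normalization of $(1,\ 0,\ -\mu,\ -\mu\Lambda^{-3/2})^T$. Then $\rho_0\le\frac32\mu$, and the accelerated method with fixed momentum $\beta$ has $\|r_k\|\ge c$ and $\rho_k-\lambda_1\ge c$ for all $k\le c\Lambda$.
\end{theorem}

The eigenvalues are $0,2\mu,1,\Lambda$, so $\kappa=\Lambda/(2\mu)$. The method thus needs $\Omega(\kappa)$ iterations to reach a fixed accuracy, although $\rho_0$ lies well below $\lambda_2$. Theorem \ref{thm:lopcg} applies to the same matrix and initial vector.

\begin{proof}
\emph{A limiting problem.} All limits are taken as $(\mu,\eps)\to(0,0)$ jointly, with the iteration index fixed. We give the vector $(t,\mu\zeta,\mu\xi,\mu\eps\psi)$ the coordinates $(t;\zeta,\xi,\psi)$. In these coordinates, the quadratic forms of $(A-\mu)/\mu^2$ and $I$ converge to $2t\zeta+\xi^2+\psi^2$ and $t^2$.

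Suppose the coordinates of $x_k$ converge, with $t\to1$. Suppose also that $S_k$ is spanned by $x_k$ and by vectors whose coordinates converge to directions with $t=0$ and with linearly independent $(\xi,\psi)$-parts. By Lemma \ref{lem:cont}, $x_{k+1}$ then converges to the minimizer of
\[
\Phi(\zeta,\xi,\psi)=2\zeta+\xi^2+\psi^2
\]
on the line or plane through the limit of $x_k$ with these directions. The independence condition holds in every case below, and we omit the coordinate $t$.

Put $W_k=w_k/(\mu\eps)$, so that $\eps^2W_k=(1+o(1))\psi_k$. The coordinates of $r_k$ are $(o(1);\,1+o(1),\ \xi_k+o(1),\ W_k)$. Thus \eqref{eq:orth} gives
\begin{equation}\label{eq:limorth}
1+\xi_{k+1}\bar\xi_k+\eps^2W_{k+1}\overline W_k\to0 .
\end{equation}
Since $\nabla\Phi=2(1,\xi,\psi)$, we have two further rules.
\begin{enumerate}
\item[(i)] If $\nabla\Phi$ at the old point is orthogonal to one of the search directions, then the $(\xi,\psi)$-parts of that direction and of the limiting step are orthogonal.
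\item[(ii)] If $\bar\psi_k$ has a nonzero limit, then $\bar r_k$ supplies the direction $(0,0,1)$, and so $\psi_{k+1}\to0$.
\end{enumerate}

\emph{The first two steps.} Say that the method is in \emph{position $(\xi,d)$ at step $k$}, where $0<d\le\xi$, if the coordinates of $x_{k-2},x_{k-1},x_k$ converge and their $(\xi,\psi)$-parts tend to
\[
(\xi-2d,\ 0),\qquad(\xi-d,\ \pm d),\qquad(\xi,\ 0).
\]
Initially $x_0\to(0,-1,0)$ and $W_0\to-1$. Minimizing $\Phi$ along $(1,-1,-1)$ gives $x_1\to(-1,0,1)$. By (i) and (ii), $(\xi_2,\psi_2)\to(1,0)$. So the method is in position $(1,1)$ at step $2$.

\emph{A cycle of three steps.} Suppose the method is in position $(\xi,d)$ at step $k$. By symmetry in the last coordinate, we may assume $\psi_{k-1}\to d$. Put $Q=1+\xi^2$. The last step is orthogonal to $\nabla\Phi$ at its endpoint, so it has direction $(-\xi,1,-1)$. Thus
\[
a_k\to\frac{(0,-\xi,1)}{\sqrt Q},\qquad b_k\to-\frac1{\sqrt Q},\qquad \nu_k\to\frac1Q .
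\]
Since $\bar\psi_k\to-\beta d$, the other search direction is $(0,0,1)$. Both directions are orthogonal to $(1,\xi,0)$, so $x_{k+1}$ has the same limit as $x_k$. Using \eqref{eq:limorth} at steps $k-1$ and $k$, we get
\begin{equation}\label{eq:W}
W_k\to-\frac{Q-(1-\beta)\xi d}{(1+\beta)d}<0,\qquad W_{k+1}\to\frac{Q+\beta\xi d}{\beta d}>0 .
\end{equation}
Consequently $\overline W_{k+1}$ has a finite limit $\Gamma$. Since $\beta\le1$,
\begin{equation}\label{eq:Gamma}
\Gamma\ge\frac{1+\beta}{\beta}\cdot\frac{Q+\beta\xi d}{d}\ge\frac{2Q}d+\xi .
\end{equation}

The direction of the vanishing step from $x_k$ to $x_{k+1}$ comes from Lemma \ref{lem:step}. Indeed, $e_k\to0$ and $\eta_k\to\beta d/\sqrt Q<1$, and $r_k^T\bar r_k/\mu^2$ has a positive limit by \eqref{eq:W}. So $a_{k+1}$ and $\nu_{k+1}$ have the same limits as $a_k$ and $\nu_k$, while $b_{k+1}\to1/\sqrt Q$.

The search directions at step $k+1$ are therefore $(-\xi,1,1)$ and $(1,\xi,\Gamma)$. By (i), $(\xi_{k+2},\psi_{k+2})\to(\xi+d',-d')$ for some $d'$. Orthogonality of $\nabla\Phi$ to the second direction, together with \eqref{eq:Gamma}, gives
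\[
0<d'=\frac{Q}{\Gamma-\xi}\le\frac d2 .
\]
By (i) and (ii), $(\xi_{k+3},\psi_{k+3})\to(\xi+2d',0)$. The method is thus in position $(\xi+2d',d')$ at step $k+3$.

\emph{Reaching the criterion.} By induction, at step $k=2+3i$ the method is in a position with $d\le2^{-i}$ and $1\le\xi\le3$. Take $\delta$ from Theorem \ref{thm:trap} for $\nu_*=1/11$. Fix $i$ with $2^{1-i}<\delta$, and put $j=k+1$. The limits above satisfy
\[
\lim\nu_j\ge\tfrac1{10},\qquad \lim Z_j<4,\qquad P_j/\mu\to\sqrt Q>1,\qquad \|p_j-p_{j-1}\|/P_j\to0 .
\]
By \eqref{eq:W} and \eqref{eq:Gamma}, eventually $w_j\bar w_j>0$, and
\[
X_{j-1}\to0,\qquad X_j\to0,\qquad \eps Y_j\to\sqrt Q/\Gamma\le d/2 .
\]
Hence, for all sufficiently small $\mu$ and $\eps$, condition \eqref{eq:entry} holds with $P_*=\mu$. For such $\mu$ and $\eps$ we also have $\|r_l\|\ge\mu/2$ for $l\le j$, and $\rho_0=\mu+O(\mu^2)\le\frac32\mu$.

Now fix one such $\mu$. Since $\omega=\eps Z_j\le4\eps$, Theorem \ref{thm:trap} applies for all large $\Lambda$. Together with \eqref{eq:err} and the monotonicity of $\rho_k$, it gives the result.
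\end{proof}

\section{Examples}

\subsection{Example 1}

LOPCG can be far faster than Theorem \ref{thm:lopcg} suggests. Let $A=\operatorname{diag}(0,\frac12,1,\Lambda)$, and let $x_0$ be a multiple of $(1,1,1,\beta\Lambda^{-1/2})^T$. We use the notation from the proof of Theorem \ref{thm:general}, in which now $\chi\asymp1$.

The first two steps are the same with and without momentum. For LOPCG, $S_2$ is spanned by $x_2$, $q_2$ and $r_2$. Their bulk parts tend to a basis of $\mathbb{R}^3$, and for fixed $\beta$ their scaled last coordinates are $O(\eps^2)$. So $S_2$ contains a vector $[(1,0,0),O(\eps^2)]$, and
\[
\rho_3-\lambda_1=O(\Lambda^{-2})\qquad\text{for LOPCG.}
\]

For the accelerated method, \eqref{eq:cubic} fails because $\tau_3=0$. However, $\tau_3$ was used only to obtain \eqref{eq:P4}, which we can check directly. By \eqref{eq:conj}, $q_2^T(A-\rho_4)v=(\rho_3-\rho_4)\alpha_2$, and also $q_2^T(A-\rho_4)x_2=0$. Hence
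\[
|a_2^Tp_4|=\frac{t'\,|\alpha_2|\,(\rho_3-\rho_4)}{\sqrt{1+t'^2}}+o(1).
\]
Since $\rho_4\le u_3^THu_3+o(1)=\rho_3-s_3^2+o(1)$ and $|s_3|\asymp1$, we get \eqref{eq:P4}. With any safeguard in $(0,1]$, or with sufficiently small fixed momentum, the eigenvalue error therefore stays above a constant for $\Omega(\Lambda)$ iterations. LOPCG reduces it to $O(\Lambda^{-2})$ in three.

\subsection{Example 2}

Let $\mathcal L$ be the Laplacian of a connected $d$-regular graph on $n$ vertices, with $d$ fixed. One way to compute its Fiedler vector is to shift away the constant null vector and find the smallest eigenpair of
\[
A=\frac{\mathcal L}{2d}+\mathbf 1\mathbf 1^T .
\]
This matrix is orthogonally similar to \eqref{eq:A} with $\Lambda=n$.

For large $n$, every vertex has another vertex at distance exactly three. For any monic cubic $\pi$, the corresponding entry of $\pi(\mathcal L/2d)$ has modulus at least $(2d)^{-3}$. If the zeros of $\pi$ lie in $[0,1]$, which we may assume, then
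\[
\operatorname{tr}\pi(H)^2=\|\pi(\mathcal L/2d)\|_F^2-\pi(0)^2\ge n(2d)^{-6}-1 .
\]
So Corollary \ref{cor:random} applies with $\alpha$ depending only on $d$. For each safeguard, and for each sufficiently small fixed momentum, there is thus a residual tolerance, independent of $n$ and of the graph, that takes $\Omega(n)$ iterations to meet from a random initial vector with probability at least $0.99$. LOPCG meets it in $O(1)$ iterations.

\section{Conclusion}

We showed that a single large eigenvalue can make the depth-1 and Nesterov-like methods with $m=1$ slower than LOPCG by an unbounded factor. For safeguarded momentum and small fixed momentum, this happens from a random initial vector when $\Lambda$ is much larger than $\sqrt n$, the dimension is large, and the bulk is not concentrated near three points. For every safeguard and every fixed momentum in $(0,1]$, there are $4\times4$ examples requiring $\Omega(\kappa)$ iterations. The convergence result of \cite{BP} for these methods therefore cannot be strengthened to a general $O(\sqrt\kappa)$ iteration bound, or to a bound by a constant multiple of the iteration count of LOPCG.

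Our results bound the length of a stall and do not determine the asymptotic convergence rate. We have not estimated the constants, and we do not know whether one can take $\beta_*=1$ in Theorem \ref{thm:general}. The heavy-ball-like method of \cite{BP} and Krylov parameters $m\ge2$ lead to different recurrences for the outlying component and are not covered here.

\end{document}
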